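\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\perr}{p_\mathrm{err}}
\newcommand{\ketbra}[2]{\ket{#1}\!\!\bra{#2}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A short proof of the Ito--Mori lower bounds for quantum channel
discrimination by query elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ito and Mori gave four lower bounds on the error probability of adaptive
algorithms that discriminate finitely many finite-dimensional quantum channels.
Two are expressed by the Bures angle and apply while the accumulated angle is at
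most $\pi/2$; the other two are expressed by the trace distance.
We give a short proof of all four under their original hypotheses.
The proof removes the first query of an algorithm and bounds the change in the
error probability by the Cauchy--Schwarz or H\"older inequality.
It does not invoke the triangle inequality for the Bures angle, the monotonicity
or joint concavity of the fidelity, Uhlmann's theorem, the Holevo--Helstrom
theorem, or the Fuchs--van~de~Graaf inequality.
We also recover the optimality of Grover's search with $n$ queries and
$\ell\le N/2$ marked elements out of $N$, in the range
$(2n+1)\arcsin\sqrt{\ell/N}\le\pi/2$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
In quantum channel discrimination, an algorithm makes $n$ queries to a channel
drawn from a known finite family and tries to identify it.
This paper is about how little is needed to prove lower bounds on the minimum
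error probability $\perr(n)$.

For two states, the minimum error probability was determined by
Helstrom~\cite{helstrom} and Holevo~\cite{holevo}.
For channels, adaptive queries can be strictly better than parallel
ones~\cite{hhlw}, and general lower bounds have been developed
in~\cite{pllp,zp,nk}.
For two channels, Yuan and Fung showed by means of unitary extensions that the
Bures angle grows at most linearly in $n$~\cite{yf}.
Further bounds for two channels appear in~\cite{hmnw,sd}.

Unstructured search is a special case with many channels.
The hybrid argument of Bennett et al.~\cite{bbbv} shows that Grover's
algorithm~\cite{grover} is asymptotically optimal.
For one marked element, Zalka proved exact optimality~\cite{zalka}, and Dohotaru
and H{\o}yer gave a simpler proof using angles between pure states and an
extremal inequality for sums of angles~\cite{dh}.

Ito and Mori~\cite{im} proved four general bounds, restated below as
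Theorems~\ref{thm:1}--\ref{thm:4} with their original numbering.
The central one is Theorem~\ref{thm:3}, which covers any finite family of
finite-dimensional channels and extends Zalka's result to several marked
elements.
Their proof of it maps a sequence of hybrid states to an auxiliary qubit, applies
the triangle inequality for the Bures angle there, and estimates each term by the
joint concavity and the monotonicity of the fidelity.
Their proof of Theorem~\ref{thm:1} also needs the triangle inequality for general
mixed states, the Holevo--Helstrom theorem, and a weighted Fuchs--van~de~Graaf
inequality derived from Uhlmann's theorem.
We know of no other proof of Theorem~\ref{thm:3} in full generality.

In this paper, we derive the four bounds from one elementary lemma and invoke
none of those results.
The input to the first query does not depend on the oracle, and everything after
the first query is a two-outcome measurement: the answer is right or wrong.
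If a fixed channel is substituted for the first query, the Cauchy--Schwarz
inequality bounds the change in $\arccos\sqrt{\eps}$, where $\eps$ is the error
probability.
Theorem~\ref{thm:3} follows by induction on $n$.
Only real numbers pass from one step to the next, so no distance between states
has to be carried through a channel or added to another.
The same substitution proves the other three bounds.

The ingredients have precedents.
The algorithms obtained by repeating the substitution are hybrids in the sense
of~\cite{bbbv,im}.
The reference channel, the right-or-wrong test, and the weights in the
trace-distance bounds all come from~\cite{im}.
Nakahira and Kato obtained a multiplicative recursion for the optimal success
probability by dominating the oracles with a multiple of a fixed
channel~\cite{nk}, and Jain and Zhang used query elimination to simplify a
lower bound for classical decision trees~\cite{jz}.
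The angle $\arccos\sqrt{\eps}$ is the coordinate of Wootters's statistical
distance~\cite{wootters}.
Our estimate for it is an averaged, two-outcome form of the easy half of the
Fuchs--Caves characterization of the fidelity~\cite{fc,bcfjs}, with essentially
the usual proof.
Our contribution is the observation that this estimate and its linear analogue,
applied to the first query, suffice for all four bounds.

Section~\ref{sec:dist} lists the matrix inequalities that we use, and
Section~\ref{sec:prelim} defines the problems.
We state the theorems in Section~\ref{sec:result}, apply them to search in
Section~\ref{sec:application}, and prove them in Section~\ref{sec:proof}.
Section~\ref{sec:concl} concludes.

\section{The trace norm and the fidelity}\label{sec:dist}
All systems are finite-dimensional.
We write $\mathsf{D}(A)$ for the density operators on a system $A$, and
$\mathsf{S}(A)$ for the pure ones, $\phi=\ketbra{\phi}{\phi}$.
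For a matrix $X$, let
$\|X\|_1\coloneqq\Tr\sqrt{X^\dagger X}=\Tr\sqrt{XX^\dagger}$ and
$\|X\|_2\coloneqq\sqrt{\Tr X^\dagger X}$, and let $\|X\|_\infty$ be the operator
norm.
Besides the fact that $\|\cdot\|_1$ is a norm, the lower bounds use two standard
inequalities for square matrices:
\begin{align}
  \|XY\|_1&\le\|X\|_2\|Y\|_2,\label{eq:cs}\\
  |\Tr XY|&\le\|X\|_\infty\|Y\|_1.\label{eq:holder}
\end{align}
The first is the Cauchy--Schwarz inequality, because $\|XY\|_1=\Tr UXY$ for some
unitary $U$.
The second follows by inserting the singular value decomposition of $Y$.

\begin{definition}[Fidelity and Bures angle]
  The fidelity of two states is
  $F(\omega,\sigma)\coloneqq\|\sqrt{\omega}\sqrt{\sigma}\|_1$, and their Bures
  angle is $\arccos F(\omega,\sigma)$.
\end{definition}
The fidelity is symmetric, lies in $[0,1]$ by~\eqref{eq:cs}, and equals
$|\braket{\phi|\psi}|$ for pure states $\phi$ and $\psi$.

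\section{Quantum channel discrimination problems}\label{sec:prelim}
We work in the model of~\cite{im}.

\begin{definition}[Group discrimination problem]
  An instance consists of finite sets $\Xi$ and $H$, channels
  $(\Or^\xi)_{\xi\in\Xi}$ from $A$ to $B$, a prior $(p_\xi)_{\xi\in\Xi}$, and
  subsets $(C_\eta)_{\eta\in H}$ of $\Xi$.
  The oracle is $\Or^\xi$ with probability $p_\xi$, and an answer $\eta\in H$ is
  right if $\xi\in C_\eta$.
  The \emph{two-channel problem} is the case $\Xi=H=\{0,1\}$, $C_\eta=\{\eta\}$.
\end{definition}
The sets $C_\eta$ may overlap and need not cover $\Xi$.
We fix a working system $R$ of arbitrary dimension, possibly trivial, and write
$\Or^\xi$ also for $\Or^\xi\otimes\mathrm{id}_R$.

\begin{definition}[Adaptive algorithm]
  An algorithm with $n\ge1$ queries consists of a state $\rho\in\mathsf{D}(AR)$,
  channels $\Phi^2,\dotsc,\Phi^n$ from $BR$ to $AR$, and a POVM
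  $(M^\eta)_{\eta\in H}$ on $BR$.
  Its answer is the outcome of this POVM on
  \[
    \Or^\xi\circ\Phi^n\circ\dotsm\circ\Or^\xi\circ\Phi^2\circ\Or^\xi(\rho).
  \]
  An algorithm with no queries draws its answer from a fixed distribution.
\end{definition}
In~\cite{im}, the state $\rho$ is written as the output of a first channel
$\Phi^1$ on a fixed input, which is equivalent.

We denote by $\eps_\xi$ the probability of a wrong answer when the oracle is
$\Or^\xi$, and put $\eps\coloneqq\sum_\xi p_\xi\eps_\xi$.
The minimum of $\eps$ over all algorithms with $n$ queries and working system $R$
is $\perr(n)$.
It is attained by compactness.

\section{Main results}\label{sec:result}
The four theorems in this section are due to Ito and Mori~\cite{im}.
Minima and maxima over $\phi$ range over $\mathsf{S}(AR)$, and $0^0=1$.
A Stinespring isometry of a channel from $A$ to $B$ is an isometry
$V\colon A\to BE$ for which the channel is $\sigma\mapsto\Tr_E V\sigma V^\dagger$.
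We let $O^\xi$ be any Stinespring isometry of $\Or^\xi$, and use a common system
$E$ for all isometries.

The first two theorems concern two channels.

\begin{theorem}\label{thm:1}
  In the two-channel problem, put
  \[
    \tau_\A\coloneqq\arccos\min_\phi F\bigl(\Or^0(\phi),\Or^1(\phi)\bigr).
  \]
  If $n\tau_\A\le\pi/2$, then
  \begin{equation}\label{eq:thm1}
    \perr(n)\ge\frac12\left(1-\sqrt{1-4p_0p_1\cos^2(n\tau_\A)}\right),
  \end{equation}
  and for two unitary channels this bound is attained without a working system.
  If $\dim R\ge\dim A$, then
  \begin{equation}\label{eq:st1}
    \cos\tau_\A=\min_{\sigma\in\mathsf{D}(A)}
    \bigl\|\Tr_B\bigl(O^0\sigma O^{1\dagger}\bigr)\bigr\|_1.
  \end{equation}
\end{theorem}

\begin{theorem}\label{thm:2}
  In the two-channel problem, suppose that an integer $0\le k\le n$ and reals
  $\alpha_0,\alpha_1\ge0$ satisfy $p_0\alpha_0^k=p_1\alpha_1^{n-k}$. Put
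  \begin{align*}
    \tau_\diamond^0&\coloneqq\max_\phi\tfrac12
      \bigl\|(\Or^0-\alpha_0\Or^1)(\phi)\bigr\|_1,\\
    \tau_\diamond^1&\coloneqq\max_\phi\tfrac12
      \bigl\|(\alpha_1\Or^0-\Or^1)(\phi)\bigr\|_1.
  \end{align*}
  Then
  \[
    \perr(n)\ge\frac12-p_0\tau_\diamond^0\sum_{i=0}^{k-1}\alpha_0^i
    -p_1\tau_\diamond^1\sum_{i=0}^{n-k-1}\alpha_1^i.
  \]
\end{theorem}
When $\dim R\ge\dim A$, the diamond norm of a Hermitian-preserving map $\Lambda$
from $A$ to $B$ equals $\max_\phi\|(\Lambda\otimes\mathrm{id}_R)(\phi)\|_1$
\cite[Sec.~3.3]{watrous}.
In that case, as noted in~\cite{im}, the constants can be written as
$\tau_\diamond^0=\frac12\|\Or^0-\alpha_0\Or^1\|_\diamond$ and
$\tau_\diamond^1=\frac12\|\alpha_1\Or^0-\Or^1\|_\diamond$.

The other two theorems concern an arbitrary group discrimination problem.

\begin{theorem}\label{thm:3}
  For a channel $\Psi$ from $AR$ to $BR$ and an integer $m\ge0$, put
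  \begin{align*}
    \theta_\A(\Psi)&\coloneqq\arccos\min_\phi\sum_\xi p_\xi
      F\bigl(\Or^\xi(\phi),\Psi(\phi)\bigr),\\
    \theta_m&\coloneqq\arccos\sqrt{\perr(m)}.
  \end{align*}
  If $m\le n$ and $(n-m)\theta_\A(\Psi)+\theta_m\le\pi/2$, then
  \begin{equation}\label{eq:thm3}
    \perr(n)\ge\cos^2\bigl((n-m)\theta_\A(\Psi)+\theta_m\bigr).
  \end{equation}
  If $\dim R\ge\dim A$ and $\Psi=\Psi_{A\to B}\otimes\mathrm{id}_R$, where
  $\Psi_{A\to B}$ has Stinespring isometry $V$, then
  \begin{equation}\label{eq:st3}
    \cos\theta_\A(\Psi)=\min_{\sigma\in\mathsf{D}(A)}\sum_\xi p_\xi
    \bigl\|\Tr_B\bigl(O^\xi\sigma V^\dagger\bigr)\bigr\|_1.
  \end{equation}
\end{theorem}

\begin{theorem}\label{thm:4}
  For a channel $\Psi$ from $AR$ to $BR$ and reals $a,b\ge0$, put
  \[
    \Delta_{a,b}(\Psi)\coloneqq\max_\phi\sum_\xi\frac{p_\xi}2
    \bigl\|(a\Or^\xi-b\Psi)(\phi)\bigr\|_1.
  \]
  Suppose that integers $0\le m\le k\le n$ and reals $\alpha_0,\alpha_1\ge0$
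  satisfy $\alpha_0^{n-k}=\alpha_1^{k-m}$.
  For any two such channels $\Psi^0$ and $\Psi^1$, put
  $\theta_\diamond^0\coloneqq\Delta_{1,\alpha_0}(\Psi^0)$ and
  $\theta_\diamond^1\coloneqq\Delta_{\alpha_1,1}(\Psi^1)$. Then
  \[
    \perr(n)\ge\perr(m)-\theta_\diamond^0\sum_{i=0}^{n-k-1}\alpha_0^i
    -\theta_\diamond^1\sum_{i=0}^{k-m-1}\alpha_1^i.
  \]
\end{theorem}

\section{Application of Theorem~\ref{thm:3}: Grover's search problem}
\label{sec:application}
We recall the deduction from~\cite{im}, so that the proof for search is complete.
Let $A=B$ have an orthonormal basis indexed by a set $H$ of size $N$.
Let $\xi$ be a uniformly random $\ell$-element subset of $H$, where
$1\le\ell\le N/2$.
The oracle is conjugation by $O^\xi=I-2\sum_{u\in\xi}\ketbra{u}{u}$, and an answer
$\eta$ is right if $\eta\in\xi$.
Put $\gamma\coloneqq\arcsin\sqrt{\ell/N}$.

Each element belongs to $\xi$ with probability $\sin^2\gamma$.
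Hence $\theta_0=\gamma$ and $\sum_\xi p_\xi O^\xi=\cos(2\gamma)I$.
The latter gives $\sum_\xi p_\xi|\braket{\phi|O^\xi|\phi}|\ge\cos2\gamma$ for
every $\phi$, so $\theta_\A(\mathrm{id})\le2\gamma$.
By Theorem~\ref{thm:3} with $m=0$,
\[
  \perr(n)\ge\cos^2\bigl((2n+1)\gamma\bigr)
  \quad\text{if }(2n+1)\gamma\le\frac\pi2,
\]
for every working system.
The right-hand side is the error probability of Grover's
algorithm~\cite{grover,bbht}.

\section{Proofs of the Theorems}\label{sec:proof}
\subsection{Idea of the proofs: eliminating the first query}\label{sec:idea}
Take an algorithm with $n\ge1$ queries and initial state $\rho$.
For fixed $\xi$, the part of the algorithm after the first query is a measurement
of $BR$.
Let $T_\xi$ be its POVM element for a wrong answer, so that
$0\preceq T_\xi\preceq I$.
Explicitly, $T_\xi$ is the image of $\sum_{\eta\colon\xi\notin C_\eta}M^\eta$
under the adjoint of $\Or^\xi\circ\Phi^n\circ\dotsm\circ\Or^\xi\circ\Phi^2$, which
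is the identity map if $n=1$.

Now replace the first query by a fixed channel $\Psi$ from $AR$ to $BR$.
The result is an algorithm with $n-1$ queries and the same working system.
It starts from $\Phi^2(\Psi(\rho))$ if $n\ge2$, and answers $\eta$ with
probability $\Tr M^\eta\Psi(\rho)$ if $n=1$.
We call this step \emph{elimination by $\Psi$}.
The conditional error probabilities before and after it are
\begin{equation}\label{eq:errors}
  \eps_\xi=\Tr T_\xi\Or^\xi(\rho),\qquad \eps'_\xi=\Tr T_\xi\Psi(\rho).
\end{equation}
Let $\eps$ and $\eps'$ be their averages under the prior, and put
$g(x)\coloneqq\arccos\sqrt x$.

\begin{lemma}\label{lem:main}
  Under elimination by $\Psi$, for all $a,b\ge0$,
  \begin{gather}
    |g(\eps)-g(\eps')|\le\theta_\A(\Psi),\label{eq:angle}\\
    a\bigl(\tfrac12-\eps\bigr)-b\bigl(\tfrac12-\eps'\bigr)
    \le\Delta_{a,b}(\Psi).\label{eq:linear}
  \end{gather}
\end{lemma}
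\begin{proof}
  Draw $\xi$ from the prior.
  Independently, draw a pure state $\phi$ from a spectral decomposition of $\rho$,
  so that $\Ex\,\phi=\rho$.
  Put $\omega=\Or^\xi(\phi)$, $\sigma=\Psi(\phi)$, and $T=T_\xi$.
  By~\eqref{eq:errors}, $\eps=\Ex\Tr T\omega$ and $\eps'=\Ex\Tr T\sigma$.

  Apply~\eqref{eq:cs} to $\sqrt\omega\sqrt T$ and $\sqrt T\sqrt\sigma$, and then
  the Cauchy--Schwarz inequality to the expectation:
  \[
    \Ex\bigl\|\sqrt\omega\,T\sqrt\sigma\bigr\|_1
    \le\Ex\sqrt{(\Tr T\omega)(\Tr T\sigma)}\le\sqrt{\eps\eps'}.
  \]
  With $I-T$ in place of $T$, the bound is $\sqrt{(1-\eps)(1-\eps')}$.
  Splitting $I=T+(I-T)$, we get
  \begin{align*}
    \cos\theta_\A(\Psi)&\le\Ex\bigl\|\sqrt\omega\sqrt\sigma\bigr\|_1\\
    &\le\sqrt{\eps\eps'}+\sqrt{(1-\eps)(1-\eps')}\\
    &=\cos\bigl(g(\eps)-g(\eps')\bigr).
  \end{align*}
  The first inequality holds because $\phi$ is independent of $\xi$.
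  Since the cosine decreases on $[0,\pi/2]$, this proves~\eqref{eq:angle}.

  The left-hand side of~\eqref{eq:linear} equals
  $\Ex\Tr\bigl[(\tfrac12I-T)(a\omega-b\sigma)\bigr]$.
  As $\|\tfrac12I-T\|_\infty\le\tfrac12$, inequality~\eqref{eq:holder} bounds it
  by $\Ex\,\tfrac12\|a\omega-b\sigma\|_1\le\Delta_{a,b}(\Psi)$.
\end{proof}

Elimination does not depend on the prior.
We may therefore also apply Lemma~\ref{lem:main} with the prior concentrated on a
single $\xi$, and so compare $\eps_\xi$ with $\eps'_\xi$.
The four subsections below can be read independently of each other.

\subsection{Proof of Theorem~\ref{thm:1}}
Take any algorithm with $n$ queries, and eliminate the queries one at a time by
$\Or^0$.
Each step leaves $\eps_0$ unchanged by~\eqref{eq:errors}.
It changes $g(\eps_1)$ by at most $\tau_\A$, by~\eqref{eq:angle} with the prior
concentrated on $1$.
When no query is left, the two error probabilities sum to $1$, so their angles sum
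to $\pi/2$.
Hence the original algorithm has $g(\eps_0)+g(\eps_1)=\pi/2+\delta$ with
$|\delta|\le n\tau_\A$.
With $u=g(\eps_0)$, this reads
\begin{equation}\label{eq:u}
  \eps_0=\cos^2u,\qquad\eps_1=\sin^2(u-\delta).
\end{equation}
It follows that
\begin{align}
  1-2\eps&=\operatorname{Re}\bigl[e^{2iu}\bigl(p_1e^{-2i\delta}-p_0\bigr)\bigr]
  \nonumber\\
  &\le\bigl|p_1e^{-2i\delta}-p_0\bigr|=\sqrt{1-4p_0p_1\cos^2\delta}.
  \label{eq:modulus}
\end{align}
Since $|\delta|\le n\tau_\A\le\pi/2$, we obtain~\eqref{eq:thm1}.

For unitary channels, the bound is attained by the known
construction~\cite{acin,dfy,kklt,im}, which we verify for completeness.
If $n\tau_\A=0$, the bound is $\min(p_0,p_1)$ and guessing attains it.
Assume $0<n\tau_\A\le\pi/2$.
Let $U_0,U_1$ be the unitaries and put $W=U_0^\dagger U_1$.
For any $R$, the numbers $\braket{\phi|W\otimes I_R|\phi}$ fill the convex hull
$K$ of the eigenvalues of $W$.
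Thus $\cos\tau_\A$ is the distance from $0$ to $K$.

There is a unit vector $\ket\psi$ of $A$ with
$|\braket{\psi|W^n|\psi}|=\cos n\tau_\A$.
For $n=1$ we have just seen this.
For $n\ge2$ we have $0<\cos\tau_\A<1$, so the point of $K$ nearest to $0$ lies on
a chord joining two distinct eigenvalues, and is the midpoint of that chord.
These eigenvalues are therefore $e^{i(\mu\pm\tau_\A)}$ for some real $\mu$, and we
take for $\ket\psi$ the equal superposition of corresponding eigenvectors.

Prepare $\ket\psi$ and follow each query by $U_0^\dagger$, absorbing the last
$U_0^\dagger$ into the measurement.
The two final states are $\ket\psi$ and $W^n\ket\psi$.
Up to phases and in a suitable basis, they are $\ket0$ and
$\cos\delta\ket0+\sin\delta\ket1$ with $\delta=n\tau_\A$.
Let $M^1$ be the projector onto $\cos u\ket0+\sin u\ket1$, and let $M^0=I-M^1$.
Then~\eqref{eq:u} holds, where $u$ is any real number, and a suitable $u$ gives
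equality in~\eqref{eq:modulus}.

Identity~\eqref{eq:st1} is checked in Appendix~\ref{apx:st}.

\subsection{Proof of Theorem~\ref{thm:2}}
Take any algorithm with $n$ queries and put $x_\xi=\frac12-\eps_\xi$.
We use~\eqref{eq:errors}, and~\eqref{eq:linear} with concentrated priors.
Elimination by $\Or^1$ fixes $x_1$ and gives
$x_0\le\alpha_0x_0'+\tau_\diamond^0$.
Elimination by $\Or^0$ fixes $x_0$ and gives
$x_1\le\alpha_1x_1'+\tau_\diamond^1$.
After $k$ steps of the first kind and $n-k$ of the second, no query is left, and
the final values are $y$ and $-y$ for some real $y$. Therefore
\begin{align*}
  x_0&\le\alpha_0^ky+\tau_\diamond^0\sum_{i=0}^{k-1}\alpha_0^i,\\
  x_1&\le-\alpha_1^{n-k}y+\tau_\diamond^1\sum_{i=0}^{n-k-1}\alpha_1^i.
\end{align*}
Substitute these into $\eps=\frac12-p_0x_0-p_1x_1$.
The terms in $y$ cancel because $p_0\alpha_0^k=p_1\alpha_1^{n-k}$, and the theorem
follows.

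\subsection{Proof of Theorem~\ref{thm:3}}
Apply elimination by $\Psi$ to an optimal algorithm with $t\ge1$ queries.
Then $\eps=\perr(t)$ and $\eps'\ge\perr(t-1)$.
Since $g$ is decreasing, \eqref{eq:angle} gives
\begin{equation}\label{eq:rec}
  \theta_t\le\theta_{t-1}+\theta_\A(\Psi).
\end{equation}
Hence $\theta_n\le(n-m)\theta_\A(\Psi)+\theta_m$.
The right-hand side is at most $\pi/2$ and $\perr(n)=\cos^2\theta_n$, so
\eqref{eq:thm3} follows.
Identity~\eqref{eq:st3} is checked in Appendix~\ref{apx:st}.

\subsection{Proof of Theorem~\ref{thm:4}}
Put $\beta_t=\frac12-\perr(t)$.
For an optimal algorithm with $t\ge1$ queries, $\frac12-\eps=\beta_t$ and
$\frac12-\eps'\le\beta_{t-1}$.
Thus \eqref{eq:linear} gives
\begin{equation}\label{eq:reclin}
  a\beta_t\le b\beta_{t-1}+\Delta_{a,b}(\Psi).
\end{equation}
Iterate this with $(a,b,\Psi)=(1,\alpha_0,\Psi^0)$ for $k<t\le n$, and with
$(\alpha_1,1,\Psi^1)$ for $m<t\le k$:
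\begin{align*}
  \beta_n&\le\alpha_0^{n-k}\beta_k+\theta_\diamond^0\sum_{i=0}^{n-k-1}\alpha_0^i,\\
  \alpha_1^{k-m}\beta_k&\le\beta_m+\theta_\diamond^1\sum_{i=0}^{k-m-1}\alpha_1^i.
\end{align*}
Since $\alpha_0^{n-k}=\alpha_1^{k-m}$, the sum of these two inequalities is the
theorem.

\section{Concluding remarks}\label{sec:concl}
We have obtained the four bounds of Ito and Mori by iterating one lemma about the
first query of an algorithm.
The gain is largest for Theorems~\ref{thm:1} and~\ref{thm:3}, where the
Cauchy--Schwarz inequality takes the place of the structure theory of the
fidelity.
For Theorems~\ref{thm:2} and~\ref{thm:4}, whose original tools are already
elementary, the gain is mainly in length.

The recursions~\eqref{eq:rec} and~\eqref{eq:reclin} hold separately for each
$t\ge1$.
One may therefore change the reference channel and the weights, or switch between
the two recursions, at every step.
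We have not examined how much this freedom improves the numerical bounds
in~\cite{im}.

\appendix
\section{The Stinespring formulas}\label{apx:st}
Identities~\eqref{eq:st1} and~\eqref{eq:st3} only rewrite the constants and are
not used in the lower bounds.
They follow from a standard identity~\cite{watrous}, which can be verified
directly.

\begin{lemma}\label{lem:st}
  For unit vectors $\ket x$ and $\ket y$ of a bipartite system $CE$,
  \[
    F\bigl(\Tr_E\ketbra xx,\Tr_E\ketbra yy\bigr)
    =\bigl\|\Tr_C\ketbra xy\bigr\|_1.
  \]
\end{lemma}
\begin{proof}
  Arrange the coefficients of the vectors in matrices $X$ and $Y$, with rows
  indexed by $C$ and columns by $E$.
  The reduced states are $XX^\dagger$ and $YY^\dagger$, and $\Tr_C\ketbra xy$ is
  the entrywise conjugate of $X^\dagger Y$. Now
  \[
    \|X^\dagger Y\|_1=\Tr\sqrt{Y^\dagger XX^\dagger Y}
    =\Tr\sqrt{X^\dagger YY^\dagger X}.
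  \]
  So this norm does not change when we replace $X$ by $\sqrt{XX^\dagger}$ and then
  $Y$ by $\sqrt{YY^\dagger}$, which turns it into the fidelity.
\end{proof}

Take $C=BR$, $\ket x=(O^\xi\otimes I_R)\ket\phi$, and
$\ket y=(V\otimes I_R)\ket\phi$.
With $\sigma=\Tr_R\phi$, Lemma~\ref{lem:st} gives
\[
  F\bigl(\Or^\xi(\phi),\Psi(\phi)\bigr)
  =\bigl\|\Tr_B\bigl(O^\xi\sigma V^\dagger\bigr)\bigr\|_1.
\]
If $\dim R\ge\dim A$, then $\sigma$ ranges over all of $\mathsf{D}(A)$.
Averaging over $\xi$ and minimizing proves~\eqref{eq:st3}.
Taking $\xi=0$ and $V=O^1$ and minimizing proves~\eqref{eq:st1}.

\end{document}
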